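\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Spectral Clustering on UMAP's Fuzzy Graph\\ Has a Sharp Threshold Above Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
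UMAP starts from the Laplacian eigenvectors of its fuzzy $k$-nearest neighbor graph, and the whole algorithm has recently been interpreted as spectral clustering on that graph. We ask when these eigenvectors describe the data manifold. For $n$ samples from a closed manifold of dimension $m\ge2$, we prove that \textbf{there is a sharp threshold $k=\theta_m\log n$, strictly above the threshold for connectivity}. Above it, the eigenvalues and eigenvectors converge to those of a Laplace--Beltrami operator, although the weighted degrees may be only of order $\log\log n$. Below it, there are polynomially many nonzero eigenvalues that are smaller than any power of $1/n$. In between the two thresholds we find a range of $k$ in which the graph is connected and yet the spectral embedding sends almost every point to the origin. The ratio of the thresholds grows at least linearly with $m$. The cause is rare clumps of about $\log_2k$ points that no other point lists as neighbors. In every dimension $k\ge\log_2n$ is enough, and $k\le0.6\log n$ is not.
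\end{abstract}

\section{Introduction}\label{sec:intro}

UMAP \citep{mcinnes} turns a data set into a weighted graph $V$, embeds the graph by Laplacian eigenvectors, and then adjusts the embedding by stochastic gradient descent. Much of the global layout of the output is inherited from the eigenvectors \citep{kobak}. Yang \citep{yang} argues that the entire procedure should be understood as spectral clustering on $V$. This view raises a prior question: what does spectral clustering on $V$ compute?

The expected answer, suggested in \citep{mcinnes}, is the Laplace--Beltrami eigenfunctions of the manifold that carries the data. The convergence theorems for nearest-neighbor graphs \citep{calder,chengwu,ctw} do not give this answer, because they need the effective degree to be at least a large multiple of $\log n$. UMAP tunes each bandwidth so that the outgoing weights of a point sum to $\log_2k$. That is of order $\log\log n$ when $k$ is of order $\log n$, and it is below $\log_2n$ for every $k$. The bandwidths therefore do not concentrate uniformly, and some of them can be extremely small.

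We determine when the expected answer is right.

\begin{quote}
\textbf{Main Result.} There is a constant $\theta_m$, depending only on the dimension of the manifold, such that the spectrum of the fuzzy graph is consistent for $k\ge(\theta_m+\eps)\log n$ and inconsistent for $k\le(\theta_m-\eps)\log n$. The graph is already connected at a strictly smaller multiple of $\log n$.
\end{quote}

The proof identifies the obstruction:
\[
\text{a location outside all $k$-NN balls}\;\longrightarrow\;\text{a nearly isolated clump}\;\longrightarrow\;\text{a localized eigenvector}.
\]
Most of the work goes into showing that nothing else goes wrong.

\paragraph{Implications.} The result (1) justifies UMAP's spectral initialization for all $k$ from the threshold up to $n-1$, (2) shows that connectivity does not certify that initialization, and (3) leads to a small change in the weights that repairs it.

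\section{Background}\label{sec:background}

\subsection{The Fuzzy Graph of a Random Sample}

Let $M\subset\R^D$ be a smooth, compact, connected manifold without boundary, of dimension $m\ge2$, with induced metric $g$. The points $x_1,\dots,x_n$ are drawn independently from a probability measure $\mu$ with smooth positive density $p$. We give $M$ the metric $p^{2/m}g$, whose volume measure is $\mu$. The distance $\dist$, the balls $B(x,t)$, gradients and exponential maps all refer to this metric. We write $\#B$ for the number of sample points in $B$.

Let $3\le k\le n-1$ and $\ell=\log_2k$. Multiplying all distances from $x_i$ by a common factor does not change UMAP's weights, so we may use
\[
\delta_{ij}=p(x_i)^{1/m}\|x_i-x_j\|.
\]
The ratio $\delta_{ij}/\dist(x_i,x_j)$ is bounded above and below, and tends to $1$ uniformly as the distance tends to $0$. Let $N_i$ index the $k$ nearest neighbors of $x_i$, and let $\rho_i=\min_{j\ne i}\delta_{ij}$. The fuzzy graph \citep{mcinnes,yang} is $V=(v_{ij})$, where
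\begin{equation}\label{eq:weights}
v_{j|i}=e^{-(\delta_{ij}-\rho_i)/\sigma_i}\mathbf 1_{j\in N_i},\qquad
\sum_jv_{j|i}=\ell,\qquad
v_{ij}=v_{j|i}+v_{i|j}-v_{j|i}v_{i|j}.
\end{equation}
The middle equation determines $\sigma_i$, since its left side increases with $\sigma_i$. Note that $v_{j|i}\le v_{ij}\le v_{j|i}+v_{i|j}$. In particular the degree $d_i=\sum_jv_{ij}$ is at least $\ell$.

Throughout, $\log$ is the natural logarithm and ``whp'' means with probability tending to $1$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\subsection{The Two Spectra}

Put $D_V=\diag(d_i)$ and $L=D_V-V$. Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\tilde L=D_V^{-1/2}LD_V^{-1/2}$, with orthonormal eigenvectors $\psi_j$. UMAP is initialized with the first few $\psi_j$ that have $\lambda_j>0$. Let $0=\Lambda_1<\Lambda_2\le\cdots$ be the Laplace--Beltrami eigenvalues of $(M,p^{2/m}g)$.

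Write $\omega_m$ for the volume of the unit ball of $\R^m$. The typical bandwidth and the relevant kernel moments will be
\[
h=\Bigl(\frac{\ell}{m!\,\omega_m\,n}\Bigr)^{1/m},\qquad
\alpha_0=2-2^{-m},\qquad \alpha_2=\tfrac{m+1}{2}\,(2-2^{-m-2}).
\]

\subsection{The Cost of a Rare Configuration}

Euclidean balls in $\R^m$ are written $\B(y,t)$, and $\B_R$ is the closed ball of radius $R$ about $0$. For a locally integrable $f\ge0$ on $\R^m$, let
\[
H_S(f)=\int_S(f\log f-f+1)\,dy,\qquad H=H_{\R^m}.
\]

\begin{definition}[Threshold constant]\label{def:theta}
The density $f$ \emph{hides the origin} if $\int_{\B(y,|y|)}f\ge1$ for every $y$ in the support of $f\,dy$. We set
\[
1/\theta_m=\inf\{H(f): f\text{ hides the origin}\}.
\]
\end{definition}

If one unit of mass represents $k$ points, the condition says that every point finds $k$ neighbors before it reaches the origin. We use two classical results.

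\begin{theorem}[Sanov's theorem for Poisson processes \citep{florens,dz}]\label{thm:ldp}
Let $S\subset\R^m$ be compact and let $\Pi_t$ be a Poisson process on $S$ with intensity $t\,dy$. As $t\to\infty$, the measures $\Pi_t/t$ satisfy a large deviation principle with speed $t$ in the weak topology. The rate is $H_S(f)$ at $f\,dy$ and is infinite at measures without a density. Its sublevel sets are compact.
\end{theorem}

The same holds for an intensity $t(1+o(1))\,dy$ with uniform error. Indeed, the two processes can be coupled to differ in a Poisson number of points of mean $o(t)$, so they are exponentially equivalent.

\begin{theorem}[Ranga Rao \citep{rao}]\label{thm:rao}
If finite measures on $\R^m$ converge weakly to an absolutely continuous measure, then they converge uniformly over convex Borel sets.
\end{theorem}

The sample is a Poisson process of intensity $n\mu$ conditioned on an event of probability at least $c/\sqrt n$. An event that depends only on the points in a set of measure at most $1/2$ is at most $C$ times likelier for the sample than for the Poisson process, because the Poisson count outside that set takes each value with probability $O(1/\sqrt n)$.

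Finally, the pointwise inequality $f\log f-f+1\ge wf-(e^w-1)$ gives
\begin{equation}\label{eq:dual}
H(f)\ge\int wf-\int(e^w-1)
\end{equation}
for bounded $w$ of compact support. Let $U,W$ be bounded and disjoint, with $|W|\ge t|U|$. Taking $w=\log(1+t)\mathbf 1_U-K\mathbf 1_W$ gives, for every $K>0$,
\begin{equation}\label{eq:fullempty}
H(f)\ge\log(1+t)\int_Uf-K\int_Wf-e^{-K}|W|.
\end{equation}

\section{Main Result}\label{sec:main}

Let $\tau_m$ be the kissing number, the largest number of unit vectors in $\R^m$ with pairwise inner products at most $1/2$. Proposition~\ref{prop:constants} below shows that
\[
\frac1{\log(1+\tau_m)}<0.514<0.608<\theta_m<\frac1{\log2}.
\]

\begin{theorem}[Spectral Threshold of the Fuzzy Graph]\label{thm:main}
Let $3\le k=k(n)\le n-1$.
\begin{enumerate}
\item[\textup{(a)}] \textbf{(Consistency)} If $\liminf k/\log n>\theta_m$, then for each fixed $j$, in probability,
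\[
\frac{\lambda_j}{h^2}\to\frac{\alpha_2}{\alpha_0}\Lambda_j,\qquad
\inf_\varphi\frac1n\sum_i\bigl(\sqrt n\,\psi_j(i)-\varphi(x_i)\bigr)^2\to0.
\]
The infimum is over eigenfunctions for $\Lambda_j$ with unit norm in $L^2(\mu)$.
\item[\textup{(b)}] \textbf{(Spurious eigenvalues)} Suppose that $\limsup k/\log n\le\theta$, where $0<\theta<\theta_m$. For every $\eps>0$ there is $\gamma>0$ such that, whp, at least $n^{1-\theta/\theta_m-\eps}$ eigenvalues satisfy
\[
0<\lambda_j\le\exp\bigl(-n^{\gamma/\log k}\bigr).
\]
\item[\textup{(c)}] \textbf{(Connected but localized)} Suppose that $k/\log n\to\theta$, where $1/\log(1+\tau_m)<\theta<\theta_m$. Then whp $V$ is connected and has $n^{1-\theta/\theta_m+o(1)}$ eigenvalues $\lambda_j$ in $(0,n^{-3}]$. A single set of $n^{1-\theta/\theta_m+o(1)}$ points carries $1-o(1)$ of the squared norm of every unit vector in the span of their eigenvectors.
\end{enumerate}
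\end{theorem}

Part (b) includes every fixed $k$, such as the default $k=15$. Its bound is always smaller than any power of $1/n$, whereas $h^2=n^{-2/m+o(1)}$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

There are five steps. Three analytic lemmas are stated where they are used and proved in Appendix~\ref{app:proof}.

Fix integers $k_0$ with $k_0/\log n\to\theta$. For (a) we choose $\theta_m<\theta<\liminf k/\log n$, so that $k_0\le k$ for large $n$. For (b) we take $k_0\ge k$, and for (c) we take $k_0=k$. Besides $h$, two lengths appear:
\[
s=n^{-1/m},\qquad r=(k_0/n)^{1/m}.
\]
Chernoff's inequality and a union bound over a net show that, whp,
\begin{equation}\label{eq:counts}
c\,nt^m\le\#B(x,t)\le C\,nt^m\qquad\text{for all }x\in M\text{ and }Cr\le t\le\operatorname{diam}M.
\end{equation}
In particular, every point has its $k_0$ nearest neighbors within distance $Cr$.

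\paragraph{Step 1: Every neighborhood has bounded cost.}

Fix a maximal $s$-separated subset of $M$, and call its $O(n)$ elements \emph{centers}. The \emph{chart} at a center $z$ is $x\mapsto\exp_z^{-1}(x)/r\in\R^m$. On bounded subsets of the chart, $n\mu$ becomes $k_0(1+o(1))\,dy$ and $\delta_{ij}/r$ equals the Euclidean distance up to $o(1)$. Both errors are uniform in $z$. Let $\nu_z$ put mass $1/k_0$ at each sample point in the chart.

\begin{lemma}[Local limits]\label{lem:limits}
Fix $0<a\le1/\theta$. There are events $\Omega_n$ of probability tending to $1$ on which fewer than $n^{1-a\theta}$ centers are declared \emph{$a$-exceptional}, and the following holds. Every sequence of samples in $\Omega_n$ and non-exceptional centers $z_n$, with $n\to\infty$, has a subsequence along which $\nu_{z_n}$ converges vaguely to some $f\,dy$ with $H(f)\le a$.
\end{lemma}

\begin{proof}
Call $z$ \emph{$K$-bad} if, for some integer $R\le K$, the restriction of $\nu_z$ to $\B_R$ has bounded-Lipschitz distance at least $1/K$ from the compact set $\{H_{\B_R}\le a\}$. This condition defines a closed set of measures, on which the infimum of the rate exceeds $a$. By Theorem~\ref{thm:ldp}, the expected number of $K$-bad centers is $o(n^{1-a\theta})$. The same is true if $K=K_n\to\infty$ slowly enough. Declare the $K_n$-bad centers exceptional and apply Markov's inequality. For the other centers, compactness and a diagonal argument give a limit on each $\B_R$ with cost at most $a$. These limits have densities, so they agree on overlaps.
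\end{proof}

For $a=1/\theta$ there are no exceptional centers. Call $x_i$ \emph{narrow} if $\sigma_i<s$, and \emph{wide} otherwise.

\begin{lemma}[Narrow points are locally few]\label{lem:narrow}
Suppose $k\to\infty$. For fixed $R\ge1$ and $\eps>0$, whp no center $z$ has more than $\eps k_0$ narrow points in $B(z,Rr)$.
\end{lemma}

In cases (a) and (c) we shrink $\Omega_n$, by a diagonal argument, so that \eqref{eq:counts} holds and each bounded subset of each chart contains $o(k_0)$ narrow points.

\paragraph{Step 2: Heavy edges reach every point that is not hidden.}

Assume $k_0\le k$. Let $G$ be the graph that joins each wide point to its $k_0$ nearest neighbors. Since $m\ge2$, every edge of $G$ has
\begin{equation}\label{eq:heavy}
v_{ij}\ge e^{-Cr/s}\ge e^{-C\sqrt{\log n}}.
\end{equation}

\begin{lemma}\label{lem:connect}
Let $\theta>1/\log(1+\tau_m)$. Each of the following holds whp.
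\begin{enumerate}
\item[\textup{(i)}] For fixed $R$, any two wide points within distance $Rr$ are joined by a path in $G$ that stays within $r\log n$ of them. All wide points lie in one component $\Gamma$ of $G$.
\item[\textup{(ii)}] For fixed $a\le1/\theta$ with $a<1/\theta_m$, every sample point within $s$ of a center that is not $a$-exceptional is adjacent in $G$ to a wide point.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each statement holds on $\Omega_n$ for large $n$. If it does not, take a sequence of counterexamples and pass to a local limit $f$.

(ii) Use the chart of the given center. The offending point tends to $0$. Since $H(f)\le a<1/\theta_m$, some $y$ in the support has $\int_{\B(y,|y|)}f<1$. Every neighborhood of $y$ has positive limiting mass, so there are wide points $y_n\to y$ other than the offending point. For large $n$, fewer than $k_0$ points are as close to $y_n$ as the offending point is. The two are therefore adjacent, a contradiction.

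(i) Use a center within $s$ of one of the two points. Then $H(f)\le1/\theta<\log(1+\tau_m)$. Let $b$ be the radius of a ball of volume $1$. Since $H(f)$ is finite, Jensen's inequality shows that the mean of $f$ over a ball of fixed radius tends to $1$ as the ball moves to infinity. Choose $R'>R+1$ so that
\[
\int_{\B(y,b/10)}f>0\quad\text{and}\quad\int_{\B(y,b/2)}f<1\qquad\text{whenever }|y|\ge R'.
\]
Let $\mathcal A=\{R'\le|y|\le R'+C\}$, with $C$ so large that no edge of $G$ jumps over $\mathcal A$. By Theorem~\ref{thm:rao}, for large $n$ every $y\in\mathcal A$ has a wide point within $b/10$, and $\B(y,b/2)$ holds fewer than $k_0$ points. That wide point is adjacent to all other sample points in $\B(y,b/5)$. As $\mathcal A$ is connected, all sample points in $\mathcal A$ are joined by paths that stay near $\mathcal A$. The two given points cannot both reach $\mathcal A$, since they would then be joined within a bounded part of the chart. So some component of $G$ contains a wide point and lies in $\B_{R'}$.

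We exclude this by adapting the hexagon argument of \citep{bbsw05}. Take unit vectors $\xi_1,\dots,\xi_{\tau_m}$ with pairwise inner products at most $1/2$. Let $y_j$ maximize $\langle\cdot,\xi_j\rangle$ over the wide points of the component, and put
\[
F_j(y)=\langle y-y_j,\xi_j\rangle,\qquad P=\{\max\nolimits_lF_l\le0\},\qquad Q_j=\{F_j=\max\nolimits_lF_l>0\}.
\]
These sets are convex and disjoint up to null sets. Reflection in $\{F_j=0\}$ maps the interior of $P$ into $Q_j$. Indeed, if $y\in P$ and $F_j(y)=-t<0$, its image $y'$ has $F_j(y')=t$ and $F_l(y')=F_l(y)+2t\langle\xi_j,\xi_l\rangle\le t$ for $l\ne j$.

Let $A_j$ be the Euclidean ball about $y_j$ that reaches its $k_0$th neighbor. The reflection preserves $A_j$, so $|A_j\cap Q_j|\ge|A_j\cap P|$. Up to $o(k_0)$ points in a thin shell, the sample points in $A_j$ are the $k_0$ nearest neighbors of $y_j$. These belong to the component. All but $o(k_0)$ of them are wide, and hence lie in $P$. By Theorem~\ref{thm:rao},
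\[
\int_{A_j\cap P}f\to1,\qquad\int_{A_j\cap Q_j}f\to0.
\]
Apply \eqref{eq:fullempty} with $t=\tau_m$, with $U$ the set $A_j\cap P$ of least volume, and with $W=\bigcup_j(A_j\cap Q_j)$, whose volume is bounded. Letting $n\to\infty$ and then $K\to\infty$ gives $H(f)\ge\log(1+\tau_m)$, a contradiction.

Finally, every ball of radius $Cr$ contains a wide point. Chaining along geodesics puts all wide points in one component.
\end{proof}

\paragraph{Step 3: Hidden clumps give part (b).}

We may assume that $\eps$ is small. Choose $f$ that hides the origin and has $\theta H(f)<\theta/\theta_m+\eps/2$. Its support $S$ is closed and misses $0$. By \eqref{eq:dual} with $w$ equal to minus the indicator of a ball, there is $R$ such that every ball of radius $R$ has $f$-mass at least $1$. Put $S_0=S\cap\B_{2R}$ and $S_1=(S\cap\B_R)\cup\partial\B_R$.

Let $f_1$ be $f$ times a constant slightly above $1$, chosen so that $\theta H_{\B_{2R}}(f_1)<\theta/\theta_m+\eps/2$. Since $f_1$ is integrable on $\B_{2R}$, there is $\eps_1>0$ such that $\B(y,|y|-\eps_1)$ has $f_1$-mass above $1+2\eps_1$ for all $y\in S_1$.

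Let $q=\lfloor\ell\rfloor+1$ and $\zeta=n^{-2\gamma/\log k}$. For $k\ge3$ we have $q<k$ and $q+1\le4\log k$. Also $q-\ell\ge\log_2(1+1/k)\ge1/k$. Call a center $z$ a \emph{trap} if, in its chart:
\begin{itemize}
\item $\nu_z\bigl(S_0\cap\B(y,|y|-\eps_1)\bigr)>1+\eps_1$ for all $y\in S_1$;
\item $\B_{2R}\setminus S$ contains exactly $q+1$ points, all from $B(z,\zeta s)$. We call them the \emph{clump}.
\end{itemize}
For the Poisson process the two conditions are independent. By Theorem~\ref{thm:rao}, the first holds on a weak neighborhood of $f_1\,dy$ on $S_0$. It therefore has probability at least $\exp(-k_0(H_{S_0}(f_1)+o(1)))$. The second has probability at least
\[
e^{-k_0(|\B_{2R}\setminus S|+o(1))}\,\frac{(c\zeta^m)^{q+1}}{(q+1)!}\ \ge\ e^{-k_0|\B_{2R}\setminus S|}\,n^{-8m\gamma-o(1)}.
\]
Now $H_{S_0}(f_1)+|\B_{2R}\setminus S|=H_{\B_{2R}}(f_1)$, and there are $n^{1-o(1)}$ centers whose balls $B(z,2Rr)$ are disjoint. Take $\gamma=\eps/(32m)$. By Chernoff's inequality, at least $n^{1-\theta/\theta_m-\eps}$ of these centers are traps, except with probability $\exp(-n^c)$. The same then holds whp for the sample.

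\emph{No outside point lists a clump point as a neighbor.} By \eqref{eq:counts} we need only consider points at a bounded chart position $y$. If $|y|\le R$, then $y\in S_1$. If $|y|>R$, then $\B(y,|y|-\eps_1)\supset\B(Ry/|y|,R-\eps_1)$. In both cases at least $k_0\ge k$ other points are strictly closer to $y$ than the clump is.

\emph{The clump sends out almost no weight.} A clump point $x_i$ has $q$ neighbors with $\delta_{ij}\le3\zeta s$. By \eqref{eq:weights}, $\ell\ge q(1-3\zeta s/\sigma_i)$, so
\[
\sigma_i\le\frac{3q\zeta s}{q-\ell}\le3k^2\zeta s.
\]
Points outside the clump have $\delta_{ij}-\rho_i\ge cr\ge s$. Every edge leaving the clump thus has weight at most $w_n=\exp(-1/(3k^2\zeta))$.

Since $q<k$, each clump point has an edge of positive weight to a point outside its clump. That point lies in none of the chosen clumps, as no clump is listed from outside. Let $u=\chi+u_0$, where $u_0\in\ker L$ and $\chi$ is a combination of clump indicators with $\|\chi\|_\infty=1$. The vector $u_0$ is constant along edges, so $u$ changes by $1$ across some edge. Hence
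\[
u^\top D_Vu\ge\tfrac12,\qquad u^\top Lu=\chi^\top L\chi\le2n^2w_n.
\]
By the min--max principle, there are at least as many eigenvalues in $(0,4n^2w_n]$ as there are chosen traps. Because $\log k=O(\log\log n)$, the quantity $n^{\gamma/\log k}$ exceeds every power of $\log n$. So $4n^2w_n\le\exp(-n^{\gamma/\log k})$ for large $n$, which proves (b).

\paragraph{Step 4: Without hidden points, part (a) holds.}

For $u\in\R^n$, or for a function restricted to the sample, define
\[
\cE(u)=\frac1{2n\ell h^2}\sum_{i,j}v_{ij}(u_i-u_j)^2,\qquad\cM(u)=\frac1{n\ell}\sum_id_iu_i^2.
\]
Let $t_{ij}=\dist(x_i,x_j)/h$ and $\eta(t)=2e^{-t}-e^{-2t}$.

\begin{lemma}[Typical weights]\label{lem:typical}
If $k\to\infty$, then in probability
\begin{equation}\label{eq:typical}
\frac1{n\ell}\sum_{i\ne j}|v_{ij}-\eta(t_{ij})|(1+t_{ij})^2\to0,\qquad\frac1n\sum_i\Bigl|\frac{d_i}\ell-\alpha_0\Bigr|\to0.
\end{equation}
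Moreover, $\cE(\varphi)\to\alpha_2\|\nabla\varphi\|_2^2$ and $\cM(\varphi)\to\alpha_0\|\varphi\|_2^2$ in probability for every smooth $\varphi$.
\end{lemma}

The argument uses countably many facts of three kinds: an event holds whp, a variable tends to zero in probability, or a variable is tight. Call a sequence of samples \emph{regular} if, along it, each such event eventually holds, each variable of the second kind tends to zero, and each variable of the third kind is bounded. For any $\eps>0$, a diagonal argument gives events of probability at least $1-\eps-o(1)$ such that every sequence drawn from them is regular. It therefore suffices to prove (a) along regular sequences.

\begin{lemma}[Compactness]\label{lem:compact}
In case (a), let $\cE(u_n)+\cM(u_n)$ be bounded along a regular sequence. Then there is $w\in H^1(M)$ such that, along a subsequence,
\[
\liminf\cE(u_n)\ge\alpha_2\|\nabla w\|_2^2,\qquad\limsup\cM(u_n-\varphi)\le C\|w-\varphi\|_2^2
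\]
for all smooth $\varphi$, with $C$ independent of $\varphi$.
\end{lemma}

The vectors $u^{(j)}=\sqrt{n\ell}\,D_V^{-1/2}\psi_j$ are $\cM$-orthonormal, and $\cE(u^{(j)})=\lambda_j/h^2$. Apply Lemma~\ref{lem:typical} to the span of the first $j$ eigenfunctions. The min--max principle gives $\limsup\lambda_j/h^2\le(\alpha_2/\alpha_0)\Lambda_j$.

Within any subsequence, Lemma~\ref{lem:compact} now supplies limits $w_1,w_2,\dots$ of the $u^{(j)}$. Approximate each $w_j$ in $L^2$ by finite combinations of eigenfunctions and use Lemma~\ref{lem:typical}. This shows that the functions $\varphi_j=\sqrt{\alpha_0}\,w_j$ are orthonormal. They also satisfy
\[
\|\nabla\varphi_j\|_2^2\le\frac{\alpha_0}{\alpha_2}\liminf\frac{\lambda_j}{h^2}\le\Lambda_j.
\]
By induction on $j$ and the variational description of $\Lambda_j$, equality holds and $\varphi_j$ is an eigenfunction. In particular it is smooth, so $\cM(u^{(j)}-w_j)\to0$. Since $\sqrt n\,\psi_j(i)=\sqrt{d_i/\ell}\,u_i^{(j)}$ and $(\sqrt{d_i/\ell}-\sqrt{\alpha_0})^2\le|d_i/\ell-\alpha_0|$, the eigenvector statement follows from \eqref{eq:typical}. This proves (a).

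\paragraph{Step 5: Counting the hidden points gives part (c).}

Here $k_0=k$. By \eqref{eq:counts} and Lemma~\ref{lem:narrow}, every point lists a wide neighbor. So $V$ is connected, by Lemma~\ref{lem:connect}(i). Part (ii) of that lemma gives $|\Gamma^c|\le Cn^{1-a\theta}\log n$ for every fixed $a<1/\theta_m$. Thus $|\Gamma^c|\le n^{1-\theta/\theta_m+o(1)}$, and \eqref{eq:typical} gives $\sum_{i\notin\Gamma}d_i=o(n\ell)$.

Let $\psi$ be a unit vector in the span described in (c), and put $u=\sqrt{n\ell}\,D_V^{-1/2}\psi$. Then $\cM(u)=1$, $\sum_id_iu_i=0$ and $u^\top Lu\le\ell/n^2$. By \eqref{eq:heavy} and Cauchy--Schwarz along a simple path,
\[
(u_i-u_j)^2\le n\,e^{C\sqrt{\log n}}\,\ell/n^2=o(1)\qquad(i,j\in\Gamma).
\]
Cauchy--Schwarz also gives $|\sum_{i\in\Gamma}d_iu_i|=|\sum_{i\notin\Gamma}d_iu_i|=o(n\ell)$. Hence $\max_\Gamma|u_i|=o(1)$ and $\sum_{i\in\Gamma}\psi(i)^2=o(1)$, uniformly in $\psi$. Restriction to $\Gamma^c$ is therefore injective on the span, whose dimension is at most $|\Gamma^c|$. Part (b) gives the matching lower bound. \hfill$\square$

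\subsection{Synthesis: How the Construction Creates the Threshold}

Each of the three operations in \eqref{eq:weights} has a role.
\begin{enumerate}
\item \textbf{Normalization} lets $\lfloor\log_2k\rfloor+2$ nearly coincident points spend almost all their weight on one another. Such a clump costs an arbitrarily small power of $n$ in probability.
\item \textbf{Fuzzy union} reattaches the clump as soon as one wide point lists it.
\item \textbf{Truncation} to $k$ neighbors leaves locations that nobody lists. They have probability $e^{-(1+o(1))k/\theta_m}$, and this sets the threshold.
\end{enumerate}
A separate component needs at least $k+1$ points, so it is much more expensive than a hidden clump. That is why connectivity comes first.

\section{Analysis and Discussion}\label{sec:discussion}

\subsection{Size of the Gap}

Let $\beta_m$ be the fraction of a unit ball in $\R^m$ that lies outside a second unit ball centered on its boundary.

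\begin{proposition}\label{prop:constants}
For $m\ge2$,
\[
\frac1{\log(1+\tau_m)}\le\frac1{\log7}<\frac13+\frac{\sqrt3}{2\pi}\le\beta_m\le\theta_m\le\frac1{\log(1+1/\beta_m)}<\frac1{\log2}.
\]
As $m\to\infty$, we have $\theta_m\to1$ and $1/\log(1+\tau_m)=O(1/m)$.
\end{proposition}

The proof is in Appendix~\ref{app:constants}. We do not evaluate $\theta_m$ in closed form.

\begin{table}[h]
\centering
\caption{The two thresholds, in units of $\log n$.}
\vskip 0.1in
\begin{tabular}{lcc}
\toprule
\textbf{Dimension} & \textbf{Connected above} & \textbf{Spectral threshold $\theta_m$}\\
\midrule
$m=2$ & $0.514$ & in $[0.608,\,1.030]$\\
$m=3$ & $0.390$ & in $[0.687,\,1.114]$\\
$m\to\infty$ & $O(1/m)$ & $1+o(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A Repair}

The failure in part (c) comes from the weights, and it can be removed without adding edges.

\begin{corollary}\label{cor:repair}
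Before symmetrizing, replace $v_{j|i}$ by $\max(v_{j|i},k^{-2})$ for each $j\in N_i$. If $k/\log n\to\theta\in(1/\log(1+\tau_m),\infty)$, the conclusion of Theorem~\ref{thm:main}(a) holds for the new graph.
\end{corollary}

\begin{proof}
Take $k_0=k$. By \eqref{eq:counts}, the first sum in \eqref{eq:typical} changes by at most $C(1+r/h)^2/(k\ell)\le C/\ell$. So Lemma~\ref{lem:typical} still holds. Lower bounds on weights are preserved, and the outgoing weights of a point sum to at most $\ell+1$. The hypothesis $\theta>\theta_m$ enters Step 4 only in the proof of \eqref{eq:osc} below, where every point must have an edge to a wide point that has length at most $Cr$ and satisfies \eqref{eq:heavy}. This now follows from Lemma~\ref{lem:narrow}, since every point lists a wide neighbor with weight at least $k^{-2}$.
\end{proof}

\subsection{Relationship to Prior Work}

\begin{itemize}
\item McInnes, Healy and Melville \citep{mcinnes} motivate the initialization by the Laplace--Beltrami operator of a metric that makes the data uniform. Yang \citep{yang} relies on the initialization to carry global structure. Theorem~\ref{thm:main} says when these expectations are met.
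\item Ting, Huang and Jordan \citep{ting} identify limit operators of nearest-neighbor graphs. Calder and Garc\'ia Trillos \citep{calder} prove spectral rates, and \citep{chengwu,ctw} treat self-tuned kernels. These works use degrees large enough for uniform concentration and do not cover \eqref{eq:weights}.
\item Armstrong and Venkatraman \citep{armstrong} prove spectral convergence down to the percolation threshold for the large cluster of a fixed-radius graph with unit weights. The fuzzy graph can fail even when it is connected.
\item Balister, Bollob\'as, Sarkar and Walters \citep{bbsw05,bbsw09} study planar $k$-NN graphs. They prove connectivity above $0.5139\log n$, later improved to $0.4125\log n$ \citep{walters}. They place the threshold for the $k$-NN discs to cover a square between $0.7209\log n$ and $0.9967\log n$. Thus the planar gap between connectivity and coverage is theirs, with better numerical bounds than our table. We borrow their hexagon argument and their use of the cost $H$. Robustness to the loss of $o(\log n)$ points appears in \citep{bbswhigh}. What is new here is that coverage governs the spectrum of the fuzzy graph, in both directions.
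\item Step 4 follows the variational approach of \citep{bik,gts}. Matching points to volume within small cells at slowly diverging degree is an idea we take from \citep{ccs}. The alternative between homogenization and localization on traps is known for random conductance models on lattices \citep{flegel,fhs}.
\end{itemize}

\subsection{Implications for Practice}

\begin{enumerate}
\item \textbf{Number of neighbors:} The choice $k\ge\log_2n$ gives a consistent initialization in every dimension $m\ge2$. No fixed $k$ gives a consistent spectrum.
\item \textbf{Smoothing scale:} The bandwidth $h$ is proportional to $(\log k)^{1/m}$. Squaring $k$ increases it only by a factor $2^{1/m}$.
\item \textbf{Diagnostics:} A very small eigenvalue on a connected fuzzy graph need not indicate a cluster. One should check how many points carry its eigenvector.
\item \textbf{Scope:} The results are asymptotic, and we make no claim about the sample size at which traps first appear. They concern the graph as published, without software safeguards such as a floor on $\sigma_i$. They do not describe the later gradient descent.
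\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

Spectral clustering on the fuzzy graph recovers the Laplace--Beltrami eigenfunctions once $k/\log n$ exceeds $\theta_m$, even though the weighted degrees are far too small for uniform concentration. Below that value, hidden clumps fill the bottom of the spectrum with spurious eigenvalues. They persist after the graph has become connected, and in the range of Theorem~\ref{thm:main}(c) a weight floor of $k^{-2}$ removes them.

\newpage
\appendix
\section{Proof Details}\label{app:proof}

\subsection{Narrow Points: Proof of Lemma~\ref{lem:narrow}}

Constants here may depend on $R$. Fix a large $K$ and split the narrow points of $B(z,Rr)$ into three classes.

\emph{Points with $\rho_i>Ks$.} They are $cKs$-separated, so there are at most $Ck_0/K^m$ of them.

\emph{Points with $\rho_i<s/K$.} Condition on which sample points fall in $B(z,2Rr)$. By \eqref{eq:counts} we may assume that there are at most $Ck_0$. They are independent and uniform in that ball. Join two of them if they are within distance $2s/K$, and let $t=\lceil\eps k_0/8\rceil$. If $2t$ points are not isolated, two-coloring a spanning forest gives a set of $t$ points, each joined to a point outside the set. A union bound over that set shows that this has probability at most
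\[
2^{Ck_0}\bigl(Ck_0(s/Kr)^m\bigr)^t=2^{Ck_0}(C/K^m)^t\le n^{-2}
\]
when $K$ is large. This bound can be summed over all centers.

\emph{Points with $s/K\le\rho_i\le Ks$.} Since $\sigma_i<s$, equation \eqref{eq:weights} gives $\ell\le e^K\sum_{j\ne i}e^{-\delta_{ij}/s}$. By \eqref{eq:counts}, the points $x_j\notin B(z,2Rr)$ contribute at most $Ck_0e^{-cr/s}=o(1)$ to the sum. The class is $(cs/K)$-separated, so for each $j$ the sum of $e^{-\delta_{ij}/s}$ over $i$ in the class is at most $C_K$. Summing over the class shows that it has at most $C_Kk_0/\ell=o(k_0)$ members.

For large $K$ and $n$, the three classes together have at most $\eps k_0$ members. \qed

\subsection{Typical Weights: Proof of Lemma~\ref{lem:typical}}

Condition on $x_1$. Let $F$ be continuous with $|F(t)|\le C(1+t)^{-m-1}$. In normal coordinates one computes that $\ell^{-1}\sum_{j\ne1}F(t_{1j})$ has variance $O(1/\ell)$ and mean tending to $(m!\,\omega_m)^{-1}\int_{\R^m}F(|z|)\,dz$. The same computation gives $\ell^{-1}\sum_{j\ne1}e^{-\delta_{1j}/(th)}\to t^m$ in probability for fixed $t>0$.

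Since $\ell\to\infty$, we have $\rho_1/h\to0$ in probability. Since $k/\ell\to\infty$, the distance to the $k$th neighbor divided by $h$ tends to infinity in probability. The limit $t^m$ is therefore unchanged if the sum is restricted to $N_1$. Monotonicity in \eqref{eq:weights} gives $\sigma_1/h\to1$. Hence, for fixed $A$,
\begin{equation}\label{eq:near}
\max_{j\ne1:\ t_{1j}\le A}|v_{j|1}-e^{-t_{1j}}|\to0\quad\text{in probability}.
\end{equation}

To control the tail, let $Z\ge1$ be minimal such that at least $3\ell$ other points have $\delta_{1j}\le Zh$. Chernoff's inequality shows that every moment of $Z$ is bounded. Since $3\ell/e>\ell$ and $\lceil3\ell\rceil\le k$ for large $n$, we have $\rho_1,\sigma_1\le Zh$. Thus
\[
v_{j|1}\le e^{1-\delta_{1j}/(Zh)}\le CZ^{m+4}(1+t_{1j})^{-m-4}.
\]
By Cauchy--Schwarz, $\E\sum_jv_{j|1}(1+t_{1j})^3\le C\ell$. Now consider
\[
\E\,\frac1\ell\sum_{j\ne1}|v_{j|1}-e^{-t_{1j}}|(1+t_{1j})^2.
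\]
The terms with $t_{1j}>A$ contribute at most $C/A$. The other terms contribute $o(1)$ by \eqref{eq:near}, because their number divided by $\ell$ is bounded in $L^2$. So the expectation tends to zero. The map $(a,b)\mapsto a+b-ab$ is $1$-Lipschitz in each variable on $[0,1]^2$, and the first limit in \eqref{eq:typical} follows.

In the remaining claims we may therefore replace $v_{ij}$ by $\eta(t_{ij})$. They then follow from the same mean and variance computation, Taylor's formula for $\varphi$, and the identities
\begin{equation}\label{eq:moments}
\int_{\R^m}\eta(|z|)\,dz=m!\,\omega_m\alpha_0,\qquad\int_{\R^m}\eta(|z|)z_1^2\,dz=2\,m!\,\omega_m\alpha_2.
\end{equation}
\qed

\subsection{Common Neighbors}

Paths in $G$ lose a factor $e^{C\sqrt{\log n}}$. The next lemma gives a much better bound away from a very small set. Put $t_*=(\log n)^{4/(5m)}$.

\begin{lemma}\label{lem:hubs}
Suppose $\liminf k/\log n>0$. There is a constant $t_0$ such that, for large $n$, every $x\in M$ and $t_0\le t\le t_*$, the following holds except with probability $C\exp(-ct^{3m/4})$. The ball $B(x,th)$ contains a set $J$ of at least $\ell/(2\,m!)$ sample points with
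\[
v_{ij}\ge e^{-10t}\qquad\text{for all }x_j\in J\text{ and }x_i\in B(x,3th),\ i\ne j.
\]
\end{lemma}

\begin{proof}
Chernoff's inequality at dyadic radii shows that, except with probability $Ce^{-c\ell t^m}$,
\begin{equation}\label{eq:dyadic}
\#B(x,t'h)\le C\ell\,(t')^m\qquad\text{for all }t'\ge t.
\end{equation}
Pack $ct^{3m/4}$ disjoint balls $B_a=B(y_a,t^{1/4}h)$ into $B(x,th)$. Call $x_j\in B(y_a,h)$ a \emph{candidate} if
\[
\rho_j\le h/10\qquad\text{and}\qquad\sum_{l\ne j:\ x_l\in B_a}e^{-2\delta_{jl}/h}\le\ell/2.
\]
This depends only on the points in $B_a$. For the Poisson process, given $x_j$, the sum has mean at most $(2^{-m}+o(1))\ell$ and variance $O(\ell)$. The condition on $\rho_j$ fails with probability at most $e^{-c\ell}$. So $B(y_a,h)$ contains $o(\ell)$ non-candidates in expectation, out of a Poisson number of points with mean $(1+o(1))\ell/m!$. It thus contains $\ell/(2\,m!)$ candidates with probability at least $1/2$. By independence, some ball contains such a set $J$, except with probability $\exp(-ct^{3m/4})$. The bound transfers to the sample at the cost of a constant factor.

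Let $x_j\in J$. By \eqref{eq:dyadic}, the points outside $B_a$ add at most $C\ell t^me^{-ct^{1/4}}$ to the sum above. This is at most $\ell/4$ if $t_0$ is large. Hence
\[
\sum_{l\ne j}e^{-2(\delta_{jl}-\rho_j)/h}\le\tfrac34e^{1/5}\ell<\ell,
\]
which forces $\sigma_j>h/2$. Every $x_i\in B(x,3th)$ has $\delta_{ji}\le5th$. By \eqref{eq:dyadic}, at most $C\ell(\log n)^{4/5}=o(k)$ points are that close to $x_j$. So $i\in N_j$ and $v_{i|j}\ge e^{-10t}$.
\end{proof}

\subsection{Compactness: Proof of Lemma~\ref{lem:compact}}

We write $u$ for $u_n$ and put $e_i=(\ell h^2)^{-1}\sum_jv_{ij}(u_i-u_j)^2$. Then $n^{-1}\sum_ie_i=2\cE(u)\le C$. All probabilistic estimates below concern the sample alone, and are part of the definition of a regular sequence.

\paragraph{Extension to $M$.} Partition $M$ into the Voronoi cells of a maximal $\sqrt{sh}$-separated set. Each cell $Q$ has diameter $o(h)$ and satisfies $n\mu(Q)\ge c\sqrt\ell$. Give the sample points of $Q$ disjoint sets $U_i\subset Q$ of measure $\min(1/n,\mu(Q)/\#Q)$. The part of $M$ left uncovered has expected measure at most $\sum_Q\sqrt{\mu(Q)/n}=O(\ell^{-1/4})$. Let $\pi(x)=i$ on $U_i$, and elsewhere let $\pi(x)$ index the sample point nearest to $x$. Define $\tilde u(x)=u_{\pi(x)}$.

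Let $W_i$ be the Voronoi cell of $x_i$ in the sample. For independent $y_1,\dots,y_l\sim\mu$,
\[
\E\,\mu(W_1)^l\le\E\exp\bigl(-cn\max\nolimits_a\dist(x_1,y_a)^m\bigr)\le C_l\,n^{-l}.
\]
So $n^{-1}\sum_i(n\mu(W_i))^l$ is tight for every $l$. As $\mu(\pi^{-1}(i))\le1/n+\mu(W_i)$, H\"older's inequality gives
\begin{equation}\label{eq:epi}
\|\sqrt{e_\pi}\|_{L^q(\mu)}\le C_q\qquad(1<q<2).
\end{equation}

\paragraph{A crude bound that holds everywhere.} Let $\bar r=r\log^2n$, and let $\osc(x)$ be the maximum of $|u_i-u_j|$ over sample points in $B(x,\bar r)$. Since $\theta>\theta_m$, Lemma~\ref{lem:connect}(ii) applies with $a=1/\theta$. So every point is adjacent in $G$ to a wide point. Chain wide points along geodesics through $x$ and use Lemma~\ref{lem:connect}(i). Any two sample points of $B(x,\bar r)$ are then joined by a simple path of $G$ in $B(x,2\bar r)$. By \eqref{eq:counts}, it has at most $(\log n)^C$ edges. Cauchy--Schwarz and \eqref{eq:heavy} give
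\begin{equation}\label{eq:osc}
\osc(x)^2\le e^{C\sqrt{\log n}}h^2\sum_{x_i\in B(x,2\bar r)}e_i,\qquad\text{so}\qquad\|\osc\|_2\le e^{C\sqrt{\log n}}\,h\to0.
\end{equation}

By \eqref{eq:counts}, every point has $3\ell$ neighbors within $Cr$, so $\rho_i,\sigma_i\le Cr$. Edges longer than $\bar r$ thus have weight at most $e^{-c\log^2n}$. Since each point sends out total weight $\ell$,
\[
c\,n\ell\,\bar r^m\le\sum_{x_i\in B(x,\bar r)}d_i\le C\,n\ell\,\bar r^m\qquad\text{for all }x.
\]
For $x_i\in B(x,\bar r)$ and smooth $\varphi$, the numbers $u_i-\varphi(x_i)$ and $\tilde u(x)-\varphi(x)$ differ by at most $\osc(x)+O(\bar r)$. Square, sum over the ball with weights $d_i$, and integrate over $x$. This gives
\begin{equation}\label{eq:norms}
\|\tilde u\|_2^2\le C\cM(u)+o(1),\qquad\cM(u-\varphi)\le C\|\tilde u-\varphi\|_2^2+o(1).
\end{equation}

\paragraph{Difference quotients.} Fix an integer $A\ge1$. On $\mathcal T_A=\{(x,z)\in TM:|z|\le A\}$, with the measure $d\mu\,dz$, define
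\[
\Delta(x,z)=\frac{\tilde u(y)-\tilde u(x)}h,\qquad y=\exp_x(hz).
\]
We claim that $\Delta$ is bounded in $L^q(\mathcal T_A)$ for every $1<q<2$.

Let $T(x)$ be the least integer $t\in[\max(A,t_0),t_*]$ for which the event of Lemma~\ref{lem:hubs} holds, or $\infty$ if there is none. Since $3m/4>1$, the integral $\int_{T<\infty}e^{lT}d\mu$ has bounded expectation for each $l$, so it is tight. By Markov's inequality, $\mu(T=\infty)\le\exp(-c(\log n)^{3/5})$ whp.

Suppose $T(x)=t<\infty$, and let $u_J$ be the mean of $u$ over $J$. Every $x_i\in B(x,3th)$ satisfies
\[
(u_i-u_J)^2\le\frac1{|J|}\sum_{x_j\in J}(u_i-u_j)^2\le Ce^{10t}h^2e_i.
\]
Both $\pi(x)$ and $\pi(y)$ index points of that ball, because $t\ge A$ and $B(x,th)$ contains a sample point. Hence
\[
|\Delta(x,z)|\le Ce^{5T(x)}\bigl(\sqrt{e_{\pi(x)}}+\sqrt{e_{\pi(y)}}\bigr).
\]
H\"older's inequality and \eqref{eq:epi}, used with an exponent between $q$ and $2$, prove the claim on $\{T<\infty\}$. On $\{T=\infty\}$ we use $|\Delta|\le\osc/h$. By \eqref{eq:osc}, the $L^q$ norm there is at most
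\[
\exp\bigl(C(\log n)^{1/2}-c_q(\log n)^{3/5}\bigr)\to0.
\]

\paragraph{The limit.} Let $\bar u(x)=\int K(x,y)\tilde u(y)\,d\mu(y)$, where $K$ is a smooth probability kernel supported on $\dist(x,y)\le h$, with $|\nabla_xK|\le Ch^{-m-1}$. Since $\nabla_xK$ integrates to zero in $y$,
\[
|\nabla\bar u(x)|\le C\int_{|z|\le1}|\Delta(x,z)|\,dz,\qquad|\bar u-\tilde u|\le\osc.
\]
Fix $q$ with $2m/(m+2)<q<2$. Then $\bar u$ is bounded in $W^{1,q}(M)$, which embeds compactly in $L^2$. Along a subsequence, $\tilde u\to w$ in $L^2$ for some $w\in W^{1,q}$. With \eqref{eq:norms}, this proves the second assertion of the lemma.

The geodesic flow preserves $d\mu\,dz$. Moving the difference quotient onto a smooth test function therefore shows that $\Delta\rightharpoonup\langle\nabla w(x),z\rangle$ weakly in $L^q(\mathcal T_A)$.

\paragraph{The energy.} Fix $\eps\in(0,1)$. Let $\mathcal G$ be the set of $(x,z)\in\mathcal T_A$ such that $x\in U_i$ and $y\in U_j$ for some $i\ne j$ with $v_{ij}\ge(1-\eps)\eta(|z|)$. Its complement has measure $o(1)$, for three reasons:
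\begin{itemize}
\item The sets $U_i$ cover all but $o(1)$ of $M$.
\item If $x\in U_i$ and $y\in U_j$, then $t_{ij}=|z|+o(1)$. In particular, $i=j$ forces $|z|=o(1)$.
\item By \eqref{eq:typical}, only $o(n\ell)$ pairs $i\ne j$ have $|v_{ij}-\eta(t_{ij})|>\eps\eta(A)/2$. Each accounts for measure at most $Cn^{-2}h^{-m}\le C/(n\ell)$.
\end{itemize}
Thus $\mathbf 1_{\mathcal G}\Delta$ has the same weak limit as $\Delta$. Using $d\mu(y)=(1+o(1))h^m\,dz$ and $\mu(U_i)\le1/n$, we get
\[
(1-\eps)\int_{\mathcal G}\eta(|z|)\Delta^2\le\frac{1+o(1)}{n^2h^{m+2}}\sum_{i,j}v_{ij}(u_i-u_j)^2=(2\,m!\,\omega_m+o(1))\,\cE(u).
\]
Apply weak lower semicontinuity, then let $\eps\to0$ and $A\to\infty$. By \eqref{eq:moments}, $\alpha_2\|\nabla w\|_2^2\le\liminf\cE(u)$. In particular $w\in H^1(M)$. \qed

\subsection{The Constants: Proof of Proposition~\ref{prop:constants}}\label{app:constants}

A regular hexagon gives $\tau_m\ge6$. A cone of half-angle $60^\circ$ occupies a fraction at most $e^{-cm}$ of the sphere. The cones about a maximal kissing configuration cover the sphere, so $\tau_m\ge e^{cm}$.

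The number $\beta_m$ is the probability that a uniform point of the unit ball has first coordinate in $[-\frac12,\frac12]$. That coordinate has density proportional to $(1-t^2)^{(m-1)/2}$. So $\beta_m$ increases to $1$, starting from $\beta_2=\frac13+\frac{\sqrt3}{2\pi}$ and $\beta_3=\frac{11}{16}$.

\emph{Lower bound.} Choose $t$ with $\beta_m\omega_mt^m=1$, and let $f=\mathbf 1_{|y|\ge t}$. For $|y|\ge t$ we have $\B(y,|y|)\supset\B(ty/|y|,t)$, so $f$ hides the origin. Its cost is $1/\beta_m$.

\emph{Upper bound.} Let $f$ hide the origin at finite cost, and let $y$ be a point of its support nearest to $0$. Then $f$ vanishes almost everywhere on $W=\B(0,|y|)$. It has mass at least $1$ on $U=\B(y,|y|)\setminus W$, and $|U|=\beta_m|W|$. Letting $K\to\infty$ in \eqref{eq:fullempty} gives $H(f)\ge\log(1+1/\beta_m)$.

\emph{Large $m$.} Fix $a\in(0,1)$ and an integer $J$ with $J(\log(1/a)-1+a)>3$. Let $\B_t$ have volume $a$, and let $f$ hide the origin with $H(f)\le2$. This is no restriction, as $1/\beta_m<2$.

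Suppose that the support contains $J$ points of $\B_t$ whose directions $\xi_j$ are pairwise at least $60^\circ$ apart. Each ball $A_j=\B(t\xi_j,t)=\{|y|^2<2t\langle y,\xi_j\rangle\}$ has volume $a$ and $f$-mass at least $1$. Averaging the inequalities that define $A_i$ and $A_j$ shows that $A_i\cap A_j$ lies in a ball of radius $t|\xi_i+\xi_j|/2\le t\sqrt3/2$. Apply \eqref{eq:dual} with $w=\log(1/a)\sum_j\mathbf 1_{A_j}$. For large $m$ it gives
\[
H(f)\ge J\bigl(\log(1/a)-1+a\bigr)-J^2a^{-J}(3/4)^{m/2}>2,
\]
a contradiction.

The support within $\B_t$ therefore lies in fewer than $J$ cones of half-angle $60^\circ$. So $f$ vanishes on a set of volume at least $a(1-Je^{-cm})$, and $H(f)\ge a-o(1)$. Letting $a\to1$ gives $\limsup_m\theta_m\le1$. Together with $\theta_m\ge\beta_m$, this shows that $\theta_m\to1$. \qed

\end{document}
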